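# A Randomized Parallel Algorithm for Perron Vectors and Path Sums

Claude

*Autonomous unpublished manuscript*

We give a randomized parallel algorithm that assigns prices to the nodes of a strongly connected weighted digraph so that all nodes have the same net outgoing weight, up to an inverse-polynomial relative error. These prices certify the spectral radius to the same accuracy. The weights may be any numbers between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. The algorithm takes $mn^{o(1)}$ work and $n^{1/2+o(1)}$ time, independent of any condition number. Within the same bounds we estimate the total weight of the walks from each node to a target, provided the spectral radius is at most $1-1/\mathrm{poly}(n)$. Both problems are reduced to a series of ordinary shortest-path problems.

## 1. INTRODUCTION

Node prices are among the basic tools for shortest paths. They make lengths nonnegative, they certify that there is no negative cycle, and they can be improved a little at a time. Klein and Subramanian [13], building on Gabow [10], based a parallel algorithm on the last property. They add an auxiliary graph to the input, take distances in the union as prices, and repeat.

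Prices also make sense when one sums over all walks instead of selecting the best. Let $A$ be the matrix of positive edge weights of a digraph, and let the weight of a walk be the product of its edge weights. Positive prices $y$ give the edge $uv$ the net weight $A(u,v)y(v)/y(u)$. The spectral radius $\rho(A)$ decides whether the sums converge, so it plays the role of the negative-cycle test. The best prices form the Perron vector, which gives every node net outgoing weight $\rho(A)$.

We ask whether these prices, too, can be found by repeatedly computing shortest paths in an auxiliary graph. There is reason for doubt, since a sum of walks can exceed its largest term by an exponential factor. We show that they can.

We use the concurrent-write PRAM, and *work* means the total number of operations. The graph has $n$ nodes and $m\ge n$ edges. Weights are given in floating point with $O(\log n)$-bit mantissas. Inequalities between vectors or matrices are entrywise.

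**THEOREM 1.1.** *Fix a constant $c>0$. There is a randomized parallel algorithm that, given a strongly connected digraph with weights in $[2^{-n^c},2^{n^c}]$, finds with probability $1-n^{-c}$ a number $\mu$ and a vector $y>0$ such that*
$$(1-n^{-c})\,\mu y\le Ay\le \mu y .$$
*In particular, $(1-n^{-c})\mu\le\rho(A)\le\mu$. The algorithm takes $mn^{o(1)}$ work and $n^{1/2+o(1)}$ time.*

Thus $y$ is the exact Perron vector of a matrix that agrees with $A$ to relative error $O(n^{-c})$ in every entry. The output can be checked with one matrix–vector product.

**THEOREM 1.2.** *Given any digraph with weights in the same range and a node $s$, one can, within the same bounds, either report correctly that $\rho(A)\ge 1-n^{-c}$, or compute for every node $v$ the total weight of all $v$-to-$s$ walks to within a factor $1\pm n^{-c}$.*

The first outcome occurs only if a relative change of $O(n^{-c})$ in the weights would make some sum of walks diverge.

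Both algorithms are reductions. They make $n^{o(1)}$ calls to a single-source shortest-path routine, on graphs with $n^{1+o(1)}$ nodes, $mn^{o(1)}$ edges, and polynomially bounded integer lengths of either sign. Everything else takes $mn^{o(1)}$ work and $n^{o(1)}$ time. Faster shortest-path algorithms, such as that of [11] for dense graphs, therefore carry over.

As far as we know, the work bounds are new even for sequential algorithms. The closest result is due to Ahmadinejad, Jambulapati, Saberi, and Sidford [1]. They compute the spectral radius, and solve linear systems in $I-A$, in time nearly linear in $m$ and polylogarithmic in the accuracy and in a condition number. For the spectral radius, the condition number is that of the Perron vectors. For linear systems, it is the norm of $(I-A)^{-1}$.

These numbers can be exponential even without weights. Take $n/4$ layers of two nodes, join consecutive layers completely, and return from the last layer to the first by a path of $n/2$ nodes. Then $\rho=2^{1/3}$, and the Perron vector changes by a factor $2^{\Theta(n)}$ along the path. On graphs this badly conditioned, the bound of [1] is no better than $mn$. Its error guarantees are also in norm, while ours hold at each node. On the other hand, [1] handles errors smaller than inverse polynomial, and we do not.

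### 1.1. Related Work

Cohen *et al.* [6, 7] solve directed Laplacian systems in almost linear time with error measured in norm. Farfan, Ghadiri, and Yang [9] obtain entrywise accuracy in almost linear sequential time for symmetric diagonally dominant M-matrices. Like them, we regard the logarithm of an entry of the inverse as a distance. In both settings, diagonal dominance means that feasible prices come with the input. Liu, Sidford, and Tu [14] give parallel scaling algorithms for positive definite M-matrices. We assume neither dominance nor definiteness.

Section 3 adapts several known tools:

- the chain of sparsified powers of Peng and Spielman [15] and Cohen *et al.* [7];
- sparsification within expanders [7], and repair of degrees by an electrical flow, as in [12];
- the continuation method of [1, 6];
- conjugation of a local operator by a slowly varying exponential, which goes back to Combes and Thomas [8].

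We make two contributions. First, we show that the edges of a suitably built solver form an auxiliary graph whose ordinary distances control sums of walks, however small those sums are (Lemmas 3.4 and 3.5). Second, we turn a gap in the spectral radius into the absence of negative cycles in such a graph (Lemma 4.1).

## 2. BACKGROUND AND OVERVIEW

We keep two kinds of edge labels apart. *Weights* are positive and are multiplied along a walk. *Lengths* are integers and are added. Distance always refers to lengths.

Logarithms are binary, $\tilde O$ hides powers of $\log n$, and $n$ is assumed to exceed a suitable constant. A quantity is *subpolynomial* if it is $2^{O(\sqrt{\log n\log\log n})}$. An error is *negligible* if it can be made less than any desired inverse polynomial by adjusting constants. Each randomized step fails with negligible probability, and there are polynomially many steps.

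### 2.1. Prices and Closures

Let $A\ge0$. Its *closure* is $A^*=I+A+A^2+\cdots$, which equals $(I-A)^{-1}$ when $\rho(A)<1$. For $y>0$, write $A_y(u,v)=A(u,v)y(v)/y(u)$. Then $\rho(A_y)=\rho(A)$ and $(A_y)^*=(A^*)_y$. We use the standard inequalities
$$\min_u \frac{(Ay)(u)}{y(u)}\le\rho(A)\le\max_u \frac{(Ay)(u)}{y(u)},\qquad A^j(v,v)\le\rho(A)^j .$$

A matrix $P\ge0$ has *leak* $\delta$ if its row sums are at most $1-\delta$. It describes a random walk that may die at each step, and $\|P^*\|_\infty\le1/\delta$. The probability that the walk from $u$ ever visits $w$ is $P^*(u,w)/P^*(w,w)$. Splitting walks at their first visit to $w$ gives
$$P^*(u,w)\le P^*(w,w),\qquad P^*(u,v)\ge\delta\,P^*(u,w)P^*(w,v).\tag{1}$$

### 2.2. Results We Use

*Shortest paths* ([2], building on [3, 4, 16]). Given polynomially bounded integer lengths of either sign, one can with high probability detect a negative cycle or compute single-source distances, in $mn^{o(1)}$ work and $n^{1/2+o(1)}$ time.

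Call an integer vector $p$ *feasible* if $p(u)\le\ell(uv)+p(v)$ for every edge $uv$. Distances to a fixed node are feasible when finite. In the absence of negative cycles, so is the minimum length of a possibly empty path starting at $u$. Either vector takes one shortest-path call.

*Expander decomposition* [5, Theorem 1.1]. For some $\phi=1/\mathrm{polylog}\,n$, one can with high probability partition the vertices of an unweighted undirected graph so that each part induces a graph of conductance at least $\phi$ and at most half the edges join different parts. This takes $\tilde O(m)$ work and $\tilde O(1)$ time.

*Matrix concentration* [17]. Consider a sum of independent positive semidefinite matrices of polynomial order, each of norm at most $1/h$, whose expectation has norm at most 2. For $\eta\le1$ and a suitable $h=O(\eta^{-2}\log n)$, the sum is with high probability within $\eta$ of its expectation in spectral norm.

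### 2.3. Outline

Suppose prices have been found under which the matrix $P$ has a small leak. In Section 3 we build an approximation $M$ to $P^*$ that is a low-degree polynomial in a few sparse matrices. Their edges form the auxiliary graph $H$.

Because the degree is low, $M$ is a limited search of $H$. It therefore remains accurate on vectors of exponential range, provided they vary slowly along $H$. Conversely, every edge of $H$ stands for walks of appreciable total weight. In Section 4 we use shortest paths in $H$ to choose the slowly varying vector, and apply $M$ to turn it into better prices.

## 3. THE AUXILIARY GRAPH

In this section $n$ is the order of the matrices and $n^{-O(1)}\le\delta\le1/2$.

### 3.1. Balanced Matrices

Fix a vector $f$ with $1/2\le f\le n^{O(1)}$. Let $\langle x,y\rangle=\sum_u f(u)x(u)y(u)$, and let $\|\cdot\|$ be the associated norm. A matrix $B\ge0$ is *balanced* if $B\mathbf 1\le\mathbf 1$ and $f^TB\le f^T$. By Cauchy–Schwarz, $\|B\|\le1$.

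Define $\|x\|_B^2=\langle x,(I-B)x\rangle$. If $B$ has leak $\delta/2$, expanding the squares shows that
$$\tfrac12\sum_{u,v}f(u)B(u,v)(x(u)-x(v))^2+\tfrac{\delta}{4}\|x\|^2\;\le\;\|x\|_B^2\;\le\;2\|x\|^2.\tag{2}$$
All matrices whose norms we use have this leak. Hence these norms and their duals are within polynomial factors of the maximum norm.

**LEMMA 3.1.** *Let $B$ and $C$ be balanced, and let $W=(I+B)/2$. For $j\ge1$,*
$$\|x\|_{BC}\le\|x\|_B+\|x\|_C,\qquad \|W^jx\|_W\le(1+2j)\|x\|_W,\qquad \|x\|_W^2\le2\|x\|_{W^j}^2 .$$

*Proof.* Since $\|Bx\|\le\|x\|$, we have $\|(I-B)x\|^2\le2\|x\|_B^2$, and the same holds for the adjoint of $B$. The first claim follows from $I-BC=(I-B)+(I-C)-(I-B)(I-C)$.

For the second, $\|W^jx-x\|_W\le\sqrt2\,j\|(I-W)x\|\le2j\|x\|_W$.

For the third, $\|Bx\|\le\|x\|$ implies $\|Wx\|^2\le\langle x,Wx\rangle$. Hence $\langle x,W^jx\rangle\le\|x\|\|Wx\|\le\frac12(\|x\|^2+\langle x,Wx\rangle)$. ∎

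### 3.2. Thinning a Product

We need a sparsifier that never invents an edge and rarely exaggerates one. This is the purpose of part (c) below.

**LEMMA 3.2.** *Let $B$ and $C$ be balanced with leak $\delta/2$, each with at most $m$ nonzero entries, all at least $n^{-O(1)}$. Let $1/n\le\epsilon\le1$, and let $\tau$ be a sufficiently small inverse polynomial. In $\tilde O(m/\epsilon^2)$ work and $\tilde O(1)$ time one can, with high probability, find $D\ge0$ with $\tilde O(n/\epsilon^2)$ nonzero entries, all at least $\tau$, such that*

(a) *$D\mathbf 1\le BC\mathbf 1$ and $f^TD\le f^TBC$;*

(b) *$|\langle x,(D-BC)y\rangle|\le\epsilon\|x\|_{BC}\|y\|_{BC}$ for all $x,y$;*

(c) *$\mathbb E[D]\le(1+\epsilon)BC$, where $D$ is counted as zero if the algorithm fails.*

*Proof.* Regard a balanced matrix $X$ as a bipartite graph with weight $f(u)X(u,v)$ between a left copy of $u$ and a right copy of $v$. We will write this graph as a sum of *pieces*, whose weights lie in a polynomial range. A piece $Y$ with degrees $d_a$ has *gap* $\alpha\le1$ if, for every function $g$ on its vertices,
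$$\mathcal E_Y(g):=\sum_{ab}Y_{ab}(g_a-g_b)^2\ge\alpha\min_{\bar g\in\mathbb R}\sum_a d_a(g_a-\bar g)^2 .$$
We first show how to thin one piece. Let $t=O(\alpha^{-1}\log n)$ and $\eta=\epsilon\alpha/(100t)$.

*Sampling.* Each vertex $a$ independently draws $h=O(\eta^{-2}\log n)$ incident edges, choosing $ab$ with probability $Y_{ab}/d_a$. Each draw adds weight $1/(h(1/d_a+1/d_b))$ to the edge $ab$ of a new graph $Y'$. Thus $\mathbb E[Y']=Y$.

Normalize Laplacians on both sides by $\mathrm{diag}(d)^{-1/2}$. Each draw then contributes a matrix of norm $1/h$, so the normalized Laplacians of $Y$ and $Y'$ differ by at most $\eta$. Consequently the new degrees satisfy $|d'_a-d_a|\le\eta d_a$, and $Y'$ has gap $\alpha/2$.

*Repair.* Let $g_a=\pm(d_a-d'_a)/d'_a$, with the plus sign on the left side. Then $\sum_a d'_ag_a=0$. Let $U$ be the lazy random walk on $Y'$, and put $\psi=\frac12\sum_{i<t}U^ig$. Since $U$ is stochastic, $\|\psi\|_\infty\le t\eta$. For $a$ on the left and $b$ on the right, set
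$$Y''_{ab}=Y'_{ab}(1+\psi_a-\psi_b).$$
The degree of a vertex $a$ becomes
$$d'_a\pm2d'_a((I-U)\psi)_a=d_a\mp d'_a(U^tg)_a .$$
On vectors of mean zero, $U$ contracts the $d'$-weighted Euclidean norm by $1-\alpha/4$, so $U^tg$ is negligible. Scale $Y''$ down by a negligible amount so that no degree exceeds its original value.

*Error.* Suppose every piece of $X$ is thinned in this way, and let $\|x\|_X=\|y\|_X=1$. Regard $x$ and $y$ as functions on both copies of the nodes. The row and column sums of $Y''-Y$ are negligible. In $x^T(Y''-Y)y$ we may therefore subtract from $x$ and $y$ their $d$-weighted means over the piece, at negligible cost.

Relative to the $d$-weighted norms of the centered vectors, sampling contributes an error of at most $\eta$, and repair at most $2t\eta(1+\eta)$. By the gap, up to negligible terms,
$$|x^T(Y''-Y)y|\le(5t\eta/\alpha)\sqrt{\mathcal E_Y(x)\,\mathcal E_Y(y)} .$$
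By (2), $\sum_Y\mathcal E_Y(x)\le2$, and likewise for $y$. By Cauchy–Schwarz the total error, including negligible terms, is at most $\epsilon/5$. The expectation of each entry grows by a factor of at most $1+2t\eta\le1+\epsilon/50$.

*The pieces.* We thin twice. First take $X=BC$, with one piece $f(u)B(u,w)C(w,v)$ for each middle node $w$. These pieces have rank one, and hence gap 1. They have at most $2m$ vertices in all, and their edges can be drawn using prefix sums without being listed. The result has $\tilde O(m/\epsilon^2)$ edges.

Next divide these edges into $O(\log n)$ classes, with weights within a factor of two in each class. Apply expander decomposition to each class, repeating on the leftover edges. By Cheeger's inequality the resulting pieces have gap $\phi^2/4$. Each vertex lies in $O(\log^2n)$ of them, so thinning leaves $\tilde O(n/\epsilon^2)$ edges.

Finally, delete entries below $\tau$. This preserves (a) and (c) and adds negligible error. The errors of the two stages, measured in the norm of $BC$, total at most $\epsilon/5+(\epsilon/5)(1+\epsilon/5)$, which gives (b). ∎

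### 3.3. A Limited Solver

Let $P_0$ be balanced with leak $\delta$, and let its $m$ nonzero entries be at least $\tau$. Put
$$k=2^{\lceil\sqrt{\log n\log\log n}\rceil},\qquad \epsilon=1/(80k^4).$$
We define a *chain* $P_0,P_1,\ldots$ as follows. Given $P_j$, let $W=(I+P_j)/2$ and $B_1=W$. For $i=2,\ldots,k$, obtain $B_i$ by thinning $B_{i-1}W$. Set $P_{j+1}=B_k$.

By Lemma 3.2(a), these matrices are balanced. If $P_j$ has leak $\delta_j$, then the row sums of $P_{j+1}$ are at most $e^{-k\delta_j/2}$. The leak thus grows by a factor $\Omega(k)$ until it reaches $1/2$. One level later the row sums are below $\tau$. Hence $P_J=0$ for some $J=O(\log n/\log k)$. Note that $(O(\log n))^J$ is subpolynomial.

We record two facts about the error
$$E=P_{j+1}-W^k=\sum_{i=2}^k(B_i-B_{i-1}W)W^{k-i}.$$
By induction from Lemmas 3.1 and 3.2(b), $\|x\|_{B_{i-1}W}\le i(1+\epsilon)^i\|x\|_W\le2k\|x\|_W$. The other two parts of Lemma 3.1 now give
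$$|\langle x,Ey\rangle|\le8k^4\epsilon\|x\|_W\|y\|_W\le\tfrac15\|x\|_{W^k}\|y\|_{W^k}.$$
It follows that $|\langle x,Ey\rangle|\le\frac14\|x\|_B\|y\|_B$ both for $B=W^k$ and for $B=P_{j+1}$. Since $\|B^*b\|_B^2=\langle B^*b,b\rangle$, the norm $\|B^*b\|_B$ is at most the dual norm of $b$. So, for both choices of $B$,
$$EB^*\text{ has operator norm at most }1/4\text{ in the norm dual to }\|\cdot\|_B.\tag{3}$$

Second, Lemma 3.2(c) gives $\mathbb E[P_{j+1}\mid P_j]\le2W^k$. By Markov's inequality applied to each entry, with high probability
$$|E|\le n^{O(1)}W^k\quad\text{entrywise}.\tag{4}$$

**LEMMA 3.3.** *There is a matrix $M$, a polynomial of subpolynomial degree in $P_0,\ldots,P_{J-1}$, such that $\|I-(I-P_0)M\|_\infty$ is negligible. It can be applied to a row or column vector using subpolynomially many vector operations and multiplications by the $P_j$.*

*Proof.* Let $M_J=I$. Given $M_{j+1}$, define
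$$T=I-(I-W^k)M_{j+1},\qquad M_j=\tfrac12\Big(\sum_{i<k}W^i\Big)M_{j+1}\sum_{i<q}T^i .$$
Since $I-P_j=2(I-W)$, we have $I-(I-P_j)M_j=T^q$.

Let $\nu$ be a small enough inverse polynomial, and assume the residual at level $j+1$ has norm at most $\nu$. Then $M_{j+1}$ is within $\nu/\delta$ of $P_{j+1}^*$, so $T$ is within $2\nu/\delta$ of $-EP_{j+1}^*$. By (3), $T$ has norm at most $1/2$ in the dual norm. Thus $q=O(\log n)$ makes the residual at level $j$ at most $\nu$ as well.

Applying $M_j$ takes $q$ applications of $M_{j+1}$ and at most $qk$ multiplications by $W$. So $M=M_0$ has degree at most $k(q+1)^J$, and the number of operations is of the same order. ∎

The next lemma says that the solver uses only edges that the original walk has a fair chance of spanning.

**LEMMA 3.4.** *There is a subpolynomial $K_0$ such that $P_j(u,v)>0$ implies $P_0^*(u,v)\ge2^{-K_0}$, for every $j$.*

*Proof.* We claim that, for $t\ge\log n$,
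$$P_{j+1}^*(u,v)\ge2^{-t}\quad\text{implies}\quad P_j^*(u,v)\ge2^{-O(t\log n)},$$
with a constant independent of $j$. The lemma follows by starting from $P_j^*(u,v)\ge\tau$ and applying the claim at most $J$ times.

Let $X=(W^k)^*$. Then $P_{j+1}^*=\sum_{i\ge0}X(EX)^i$. By (3), the entries of the $i$th term have magnitude at most $n^{O(1)}4^{-i}$. Hence some term with $i=O(t)$ has $(u,v)$ entry at least $2^{-t}/O(t)$.

Now $X\le W^*=2P_j^*$, and (4) gives $|E|\le n^{O(1)}P_j^*$. By (1), $(P_j^*)^2\le(n/\delta)P_j^*$. Therefore
$$|X(EX)^i|\le n^{O(i+1)}P_j^* ,$$
which proves the claim. ∎

So far we have assumed that $f$ is given. For any $P_0$ with leak $\delta$ and nonzero entries at least $n^{-O(1)}$, it can be found as follows. Consider the matrices $(1-2^{-i})P_0$ for $i=0,\ldots,\lceil\log(2/\delta)\rceil$, followed by $P_0$ itself. The first is zero and has the solver $I$. Consecutive matrices $B,B'$ satisfy $\|(B'-B)B^*\|_\infty\le1/2$.

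Given a solver $M$ for $B$, the vector
$$f^T=\mathbf 1^TM\sum_{i<O(\log n)}((B'-B)M)^i$$
differs negligibly from $\mathbf 1^T(B')^*$. Hence $f^TB'\le f^T$ and $1/2\le f\le2n/\delta$. With this $f$ we build a fresh chain and solver for $B'$. After $O(\log n)$ steps we have them for $P_0$.

### 3.4. The Procedure AUXILIARY

The following lemma is all that Section 4 needs.

**LEMMA 3.5.** *Let $P\ge0$ have $m$ nonzero entries and leak $\delta\ge n^{-O(1)}$. A procedure AUXILIARY constructs, with high probability, a linear map $M$ and a graph $H$ on the same nodes. The graph has $mn^{o(1)}$ edges, including those of $P$, with positive integer lengths. For every integer $K$ above a subpolynomial threshold:*

(A) *$P^*(u,v)\ge2^{-K\,\mathrm{dist}_H(u,v)}$ for all $u,v$.*

(B) *If $p$ is feasible for $H$ and $z(v)=2^{-p(v)/K}$, then $w=Mz$ satisfies $w-Pw\ge z/2$ and $z/2\le w\le4z/\delta$.*

(C) *$\|I-(I-P)M\|_\infty\le1/2$.*

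*The construction, and each application of $M$, take $mn^{o(1)}$ work and $n^{o(1)}$ time. The lengths are polynomially bounded if the nonzero entries of $P$ are at least $2^{-n^{O(1)}}$.*

*Proof.* Write $P=P_0+S$, where $S$ holds the entries smaller than $\theta=(\delta/16n)^2$. Build the chain and the solver $M$ for $P_0$. For each nonzero entry of each $P_j$, put an edge of length 1 in $H$. For each nonzero $S(u,v)$, put an edge of length $\lceil\log(1/S(u,v))\rceil$.

Let $R=I-(I-P_0)M$, with $\|R\|_\infty\le1/8$. Then $\|M\|_\infty\le2/\delta$. Take $K$ to be at least 4, at least $K_0+\log(1/\delta)$, and greater than the degree of $M$.

By Lemma 3.4, every edge $uv$ of $H$ satisfies $P^*(u,v)\ge2^{-K_0\ell(uv)}$. Applying (1) along a shortest path proves (A). Property (C) follows from $I-(I-P)M=R+SM$.

For (B), suppose $M(u,v)$ or $R(u,v)$ is nonzero. Then $\mathrm{dist}_H(u,v)\le K$, so feasibility gives $z(v)\le2z(u)$. Hence
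$$|w|\le4z/\delta,\qquad |Rz|\le z/4 .$$
On an edge $uv$ coming from $S$, we have $z(v)/z(u)\le2^{\ell(uv)/K}\le S(u,v)^{-1/2}$. Thus $|Sw|\le(4/\delta)\,n\sqrt\theta\,z=z/4$. It follows that
$$w-Pw=z-Rz-Sw\ge z/2 .$$
Multiplying by $P^*\ge I$ gives $w\ge z/2$. ∎

## 4. COMPUTING PRICES BY REPEATED APPROXIMATION

Throughout this section, the logarithms of all weights and prices are polynomially bounded in magnitude. Hence so are the lengths in all shortest-path calls.

### 4.1. Lowering the Row Sums

We first show that if the row sums overestimate the spectral radius, one shortest-path call removes a $1/n^{o(1)}$ fraction of the excess.

**LEMMA 4.1.** *For each constant $a$ there is a subpolynomial $r$ with the following property. Let $P\ge0$ have row sums at most 1, and let $n^{-a}\le\gamma\le1/2$. With one call to AUXILIARY and one shortest-path call, each on $n(r+1)$ nodes, one can either conclude that $\rho(P)>1-2\gamma$ or find $y$ such that*
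$$Py\le(1-\gamma/r)\,y,\qquad 1/2\le y\le2^{O(n\log n)} .$$

*Proof.* Choose $K$ to serve in Lemma 3.5 for orders up to $n^2$ and leak $n^{-a-1}$. Put
$$\kappa=\lceil(a+1)\log n\rceil+7,\qquad r=K^2\kappa,\qquad\beta=1-1/r .$$
Then $r<n$ and $2^\kappa\ge128r/\gamma$.

Form a matrix $B$ on the nodes $(v,i)$, for $0\le i\le r$. Each layer $i<r$ contains a copy of $(1-\gamma)P$, together with an edge of weight $\beta\gamma$ from each $(v,i)$ to $(v,i+1)$. Layer $r$ has no outgoing edges. The matrix $B$ has leak $\gamma/r$. Writing $Q=\gamma((1-\gamma)P)^*$, we have
$$B^*((u,0),(v,r))=\beta^rQ^r(u,v)\le Q^r(u,v).\tag{5}$$

Apply AUXILIARY to $B$. To the resulting graph $H$, add for every $v$ a *return edge* from $(v,r)$ to $(v,0)$ of length $-K\kappa$.

We show that if $\rho(P)\le1-2\gamma$, then no cycle is negative. In this case
$$\rho(Q)\le\frac{\gamma}{1-(1-\gamma)(1-2\gamma)}\le\frac12 .$$
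Consider a cycle that uses the return edges at $v_1,\ldots,v_j$ in this order, and let $v_{j+1}=v_1$. The rest of the cycle consists of paths in $H$ from $(v_i,0)$ to $(v_{i+1},r)$. Let $\ell$ be their total length. By (A) and (5),
$$2^{-K\ell}\le\prod_{i=1}^jQ^r(v_i,v_{i+1})\le Q^{rj}(v_1,v_1)\le2^{-rj}.$$
Hence $\ell\ge jK\kappa$, and the cycle is nonnegative.

So if the shortest-path routine detects a negative cycle, we conclude that $\rho(P)>1-2\gamma$. Otherwise it supplies a feasible $p$ with $-nK\kappa\le p\le0$. Compute $z$ and $w$ as in (B), and write $z_i,w_i$ for their restrictions to layer $i$. Feasibility on the return edges says that $z_0\le2^{-\kappa}z_r$. Therefore
$$w_0\le(8r/\gamma)\,2^{-\kappa}w_r\le w_r/16\le\beta^{2r}w_r .$$

Set $y=\sum_{i<r}\beta^{2i}w_i$. The last inequality shows that $\sum_{i=1}^r\beta^{2i}w_i\ge y$. For $i<r$, property (B) gives
$$w_i\ge(1-\gamma)Pw_i+\beta\gamma\,w_{i+1}.$$
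Multiplying by $\beta^{2i}$ and summing, we obtain
$$y\ge(1-\gamma)Py+(\gamma/\beta)\,y\ge(1-\gamma)Py+(\gamma+\gamma/r)\,y .$$
Hence $Py\le(1-\gamma/r)y$. The bounds on $y$ follow from (B) and $1\le z\le2^{n\kappa}$. ∎

**LEMMA 4.2.** *Let $A\ge0$ and $n^{-O(1)}\le\delta\le1/2$. With subpolynomially many calls to AUXILIARY and to the shortest-path routine, one can either conclude that $\rho(A)>1-\delta$ or find $y>0$ with $Ay\le y$ and $|\log y|\le n^{O(1)}$.*

*Proof.* Give each edge the length $\lceil-\log A(u,v)\rceil$. A negative cycle has weight greater than 1, and shows that $\rho(A)>1$. If there is none, take a feasible $p$ and let $y=2^{-p}$. All entries of $A_y$ are at most 2, so $Ay\le\mu y$ with $\mu=2n$.

While $\mu>1$, define $\gamma$ by $(1-2\gamma)\mu=1-\delta$, so that $\delta/2\le\gamma\le1/2$. Apply Lemma 4.1 to $A_y/\mu$. Its first outcome shows that $\rho(A)>1-\delta$. In the second outcome, multiply $y$ entrywise by the vector returned, and replace $\mu$ by $(1-\gamma/r)\mu$. This maintains $Ay\le\mu y$.

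The excess $\mu-(1-\delta)$ equals $2\gamma\mu$, so each iteration multiplies it by $1-1/(2r)$. The loop therefore ends after $O(r\log n)$ iterations. Each iteration changes $\log y$ by $O(n\log n)$. ∎

### 4.2. Summing the Walks

Prices with $Ay\le y$ give upper bounds on sums of walks. We now tighten these bounds until a solver with small absolute error can finish the job.

*Proof of Theorem 1.2.* We may assume that $s$ has no outgoing edges; otherwise add a new target, entered from $s$ by an edge of weight 1. Delete the nodes that cannot reach $s$, since their answer is zero. Neither step increases the spectral radius.

Apply Lemma 4.2 to $(1+\delta)A$ with $\delta=n^{-c}/2$. Its first outcome gives $\rho(A)\ge1-n^{-c}$. Otherwise we have prices $y_0$ with $(1+\delta)Ay_0\le y_0$, which we scale so that $y_0(s)=1$.

Let $x_\lambda=(\lambda A)^*e_s$, where $e_s$ is the unit vector at $s$. We seek $x=x_1$. If $\lambda Ay\le y$ and $y(s)=1$, then $y\ge\lambda Ay+e_s$, and so $y\ge x_\lambda$.

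Every node has a simple path to $s$, so $y_0\le2^\Lambda x$ for a known polynomial $\Lambda\ge1$. Let $\lambda_0=(1+\delta)^{1/\Lambda}$. Hölder's inequality, applied to the sum over walks, gives
$$x\le x_\lambda\le x^{1-1/\Lambda}\,x_{1+\delta}^{1/\Lambda}\le2x\qquad(1\le\lambda\le\lambda_0).\tag{6}$$
Choose an inverse polynomial $\sigma$ with $\lambda_0(1-\sigma)^n\ge1$, and put $\lambda_i=\lambda_0(1-\sigma)^i$.

Round $i$ starts with prices $y$ satisfying $\lambda_{i-1}Ay\le y$ and $y(s)=1$. The matrix $P=\lambda_iA_y$ has leak $\sigma$. Apply AUXILIARY to it, compute $p(v)=\mathrm{dist}_H(v,s)$, and form $w$ as in (B). The new prices are
$$y'(v)=y(v)\,w(v)/w(s).$$
Since $Pw\le w$, they satisfy $\lambda_iAy'\le y'$.

Let $g(v)=\log(y(v)/x(v))\ge0$ be the error at $v$. By (6),
$$P^*(v,s)=x_{\lambda_i}(v)/y(v)\le2^{1-g(v)} .$$
Property (A) then gives $p(v)\ge(g(v)-1)/K$. Property (B) gives $w(v)/w(s)\le(8/\sigma)2^{-p(v)/K}$. The new error therefore satisfies
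$$g'(v)\le(1-K^{-2})\,g(v)+\log(16/\sigma).$$
After $\lceil K^2\ln\Lambda\rceil<n$ rounds, every error is at most the subpolynomial quantity $\Gamma=1+K^2\log(16/\sigma)$.

Now let $P=A_y$, which has leak $\sigma$. The vector $P^*e_s$ has entries $x(v)/y(v)\ge2^{-\Gamma}$. Apply AUXILIARY once more, and let $R=I-(I-P)M$. By (C),
$$\Big\|P^*e_s-M\sum_{i<q}R^ie_s\Big\|_\infty=\|P^*R^qe_s\|_\infty\le2^{-q}/\sigma .$$
Taking $q=\lceil\Gamma+\log(n^c/\sigma)\rceil$ gives relative error at most $n^{-c}$ in every entry. Multiplying by $y$ yields the answer. ∎

### 4.3. Equalizing the Row Sums

*Proof of Theorem 1.1.* Let $\delta=n^{-c-2}/10$. Since the graph is strongly connected, $2^{-n^c}\le\rho(A)\le n2^{n^c}$. Perform binary search on $\log\mu$, applying Lemma 4.2 to $A/\mu$. After $O(\log n)$ steps we have $\mu_0$ and $y_0$ with
$$Ay_0\le\mu_0y_0,\qquad\rho(A)\ge(1-2\delta)\mu_0 .$$
The matrix $P=(1-\delta)A_{y_0}/\mu_0$ has leak $\delta$ and spectral radius at least $1-3\delta$. Thus $\rho(P^*)\ge1/(3\delta)$, and some column of $P^*$ has sum at least $1/(3\delta)$.

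We use Theorem 1.2 twice, with a constant large enough that the leak rules out its first outcome. First we estimate all column sums of $P^*$ to within $1\pm1/3$. To do so, reverse the edges and add a target entered from every node with weight 1. Let $s$ have the largest estimate. Its column sum is at least $1/(6\delta)$, so (1) gives $P^*(s,s)\ge1/(6n\delta)$.

The vector $x=P^*e_s$ is positive by strong connectivity, and $Px=x-e_s$. Hence
$$(1-6n\delta)\,x\le Px\le x .$$
Second, compute $\hat x$ within a factor $1\pm\delta$ of $x$. The smallest of the ratios $(P\hat x)(u)/\hat x(u)$ is at least
$$(1-6n\delta)(1-2\delta)^2\ge1-n^{-c}$$
times the largest. The same is therefore true of the ratios $(Ay)(u)/y(u)$, where $y(u)=y_0(u)\hat x(u)$. Output $y$, and let $\mu$ be the largest of these ratios. ∎

Altogether, each algorithm makes subpolynomially many calls to AUXILIARY, applications of $M$, and shortest-path calls. Every instance has $n^{1+o(1)}$ nodes and $mn^{o(1)}$ edges. This gives the work and time bounds of Theorems 1.1 and 1.2.

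### 4.4. Precision

We have described the algorithms in exact arithmetic. Floating-point numbers with $O(\log n)$-bit exponents and $n^{o(1)}$-bit mantissas suffice. Rounding enters in three places.

1. Thinning handles numbers of polynomial range and already tolerates negligible errors. Its final downward scaling preserves Lemma 3.2(a), and the stored matrices $P_j$ are thereafter treated as exact.

2. For $K$ large enough, the product $Mz$ is computed by $O(K)$ vector additions, subtractions, halvings, and multiplications by the $P_j$. In the norm $\max_v|w(v)|/z(v)$, each of these steps magnifies values and errors by at most a factor of two. With $O(K)$-bit mantissas, the error at each node $v$ is therefore a negligible multiple of $z(v)$. The margin $z/2$ in (B) ensures that $Pw\le w$ still holds. The final iteration of Section 4.2 needs $O(\Gamma)$ further bits.

3. Rounding a price or a net weight changes each row sum by a negligible relative amount. This is absorbed by giving up half of the slack $\gamma/r$ or $\sigma$ in the corresponding round.

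Thus the bounds also hold when operations are counted in bits.

## 5. CONCLUSION

We have shown that improving prices by repeated shortest-path computations works in the closed semiring of nonnegative reals under addition and multiplication. This yields the spectral radius, a certifying vector, and single-target sums of walks, at essentially the parallel cost of shortest paths.

Our accuracy is inverse polynomial. The vector of Theorem 1.1 nearly satisfies every eigenvector equation, but it need not be close to the true Perron vector when that vector is sensitive to the weights. It would be interesting to replace the factor $n^{o(1)}$ by a polylogarithm and to allow exponentially small errors. Finally, our solver uses subtraction, so it does not settle the question of Ullman and Yannakakis [18], repeated in [13], about arbitrary closed semirings.
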